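\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\SF}{S_{\mathcal{F}}}
\newcommand{\bb}{\pmb{\beta}}
\newcommand{\hb}{\widehat{\pmb{\beta}}}
\newcommand{\be}{\pmb{\varepsilon}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\mm}{\mathbf{m}}

\begin{document}

\title{\bf Efficient kNN estimation in semi-functional partial linear regression with missing responses under a sharp small-ball condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study partial linear regression with a functional covariate $\X$ and responses missing at random. Let $\varphi_\chi(h)$ be the small-ball probability of $\X$, and let $s$ be the sum of the H\"older exponents of the two nuisance operators. Estimators built on disjoint $k$NN neighborhoods are shown to be $\sqrt n$-normal, and efficient under unknown heteroscedasticity, when $\varphi_\X(h)/h^{2s}\to\infty$ in probability. This condition is sharp. For Gaussian errors and any law of $\X$, we find the smallest asymptotic variance attainable uniformly over H\"older balls, conditionally on the curves. For homogeneous or doubling laws, it is also the smallest unconditional one. An almost sure uniform rate with no entropy term is obtained for the nonparametric operator.
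\end{abstract}

\section{Introduction}

The object of study is the Semi-Functional Partial Linear (SFPL) model
\begin{equation}\label{model}
Y=X^\top\bb+m(\X)+\varepsilon,\qquad \E(\varepsilon|X,\X)=0,
\end{equation}
in which $Y$ is real, $X\in\mathbb R^p$, and both the vector $\bb$ and the operator $m(\cdot)$ are unknown. The curve $\X$ has law $\mu$ on a separable semi-metric space $(\SF,d)$. Thus $d$ obeys the triangle inequality but may vanish on distinct points. We write $B(\chi,h)$ for the closed balls of $\SF$, and $\varphi_\chi(h)=\mu(B(\chi,h))$.

Kernel estimation in (\ref{model}) goes back to \cite{anev06}. Its $k$NN ($k$-Nearest Neighbors) counterpart is due to \cite{linav20} and rests on the uniform rates of \cite{kud13}.

We allow the response to be missing at random (MAR). The data are independent copies $(\delta_iY_i,\delta_i,X_i,\X_i)$, $1\le i\le n$, of $(\delta Y,\delta,X,\X)$, where $\delta\in\{0,1\}$ and
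\begin{equation}\label{MAR}
P(\delta=1|Y,X,\X)=P(\delta=1|X,\X),\qquad \pi:=P(\delta=1)>0.
\end{equation}
This problem was treated by \cite{wan07} for finite-dimensional $\X$ and by \cite{lin19} for functional $\X$. The closest work is \cite{an26}, which gives asymptotic normality and almost sure uniform rates for imputation, surrogate and inverse probability weighted $k$NN estimators. It assumes $\alpha$-H\"older nuisance operators, entropy bounds, moments of all orders, and small-ball probabilities asymptotically proportional to one regularly varying function $\phi$. It also needs $k\gg\sqrt n\log^2n$ and $\sqrt n\,\phi^{-1}(k/n)^\alpha\to0$. These hypotheses force
\begin{equation}\label{old}
\varphi_\chi(h)/h^{\alpha}\to\infty\quad\text{as }h\to0,\text{ for every }\chi
\end{equation}
(see Section \ref{comm}).

More is known when $\X$ has a density bounded above and below on a compact subset of $\mathbb R^D$. If $s$ is the sum of the smoothness indices of the two nuisance functions, $D<2s$ suffices for series estimators \citep{dn94}. For the related expected conditional covariance, it suffices for cross-fitted spline and $k$NN estimators \citep{nr18,mc24}, while the $\sqrt n$ rate fails if $D>2s$ \citep{rob09}. The efficiency bound under heteroscedasticity is due to \cite{cha92}, and \cite{ai03} and \cite{ma06} attain it under smoothness conditions. Recently, \cite{gu26} and \cite{hu26} obtained optimal rates when the nuisance functions are described only through learning errors.

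Our aim is to determine what a given law $\mu$ on a general space permits. We improve the main results of \cite{an26} in three ways.
\begin{itemize}
\item[(a)] In their setting, where $s=2\alpha$, condition (\ref{old}) is replaced by $\varphi_\X(h)/h^{4\alpha}\to\infty$ in probability. No entropy, homogeneity, regular variation or lower bound on the propensity is needed. In the uniform rate for $m(\cdot)$, the entropy is replaced by $\log n$.
\item[(b)] The efficiency bound is attained with no smoothness of the variance function.
\item[(c)] The new condition cannot be weakened. In a Gaussian submodel the best asymptotic variance is exactly $1/(\pi\vartheta)$, in the sense made precise in Section \ref{sharp}, where
\begin{equation}\label{theta}
\vartheta=\lim_{A\to\infty}\liminf_{h\to0}P\big(\varphi_\X(h)>Ah^{2s}\big).
\end{equation}
\end{itemize}
We know of no earlier formula of type (c), even in $\mathbb R^D$.

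Section \ref{estim} contains the estimators, the three theorems and a discussion. Lemmas and proofs are collected in Appendix \ref{app}.

\section{Estimators and main results}\label{estim}

In a general space one curve may be a nearest neighbor of arbitrarily many others, which makes the usual $k$NN smoothing matrix hard to control. We therefore draw neighbors without replacement.

Fix integers $k\ge2$ and $1\le q\le n/k$. Among the unused curves, choose the one with the smallest distance to its $k$th nearest unused curve (counting itself), and form a \emph{block} with these $k$ curves. Ties are broken by index. After $q$ such steps, each remaining curve becomes a block on its own. Let $H_{k,q}$ be the largest of the $q$ distances met. The number of blocks is $J$ and their diameters are at most $R$, where
$$J=n-(k-1)q,\qquad R=2H_{k,q}.$$

Put $W_{ij}=\delta_i\delta_j/\sum_{l\in B}\delta_l$ if $i$ and $j$ lie in the same block $B$ (with $0/0=0$), and $W_{ij}=0$ otherwise. Then
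$$\bW=(W_{ij})\qquad\text{and}\qquad\bQ=\mathrm{diag}(\delta_1,\dots,\delta_n)-\bW$$
are orthogonal projections, and $\mathrm{tr}\,\bW\le J$. For any scalar or vector variable $U$, the bold symbol $\mathbf U$ denotes the matrix with rows $\delta_iU_i^\top$. This defines $\mathbf Y$, $\bX$, $\mm$ and $\be$. An estimator is set to zero whenever its formula is undefined.

\subsection{Block least squares estimators}

\subsubsection{Construction of the estimators}

Let
$$\hb_{k,q}=(\bX^\top\bQ\bX)^{-1}\bX^\top\bQ\mathbf Y,\qquad c(k,q)=J/n+nH_{k,q}^{2s}.$$
Our estimator $\hb$ uses the pair $(k,q)$ that minimizes $c(k,q)$ over $2\le k\le\log n$ and $1\le q\le n/k$. The minimum is denoted by $\widehat c$. The estimator is a series estimator in the sense of \cite{dn94}, with block indicators as the basis, and we use their product bound for the bias. Related ideas are differencing \citep{yat97} and nearest neighbor blocking of experiments \citep{hig16}.

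To estimate $m(\cdot)$, let $\hb_0$ be $\hb_{k,q}$ with $k=\lceil\log n\rceil$ and $q=\lfloor n(k-1)/k^2\rfloor$. Let $i(\chi)$ be the complete case (one with $\delta_i=1$) nearest to $\chi$, and let $\mathcal N_i$ be the set of the $k_1$ complete cases nearest to $\X_i$. Define
$$\widehat m(\chi)=\frac1{k_1}\sum_{j\in\mathcal N_{i(\chi)}}(Y_j-X_j^\top\hb_0).$$
\cite{xue18} evaluate a $k$NN fit at the nearest sample point to save computation. Here the same device removes the entropy.

\subsubsection{Assumptions}

Let $P^C$ and $\E^C$ denote probability and expectation given $\delta=1$. By (\ref{MAR}), $\E^C(\varepsilon|X,\X)=0$. Put
$$g^C(\X)=\E^C(X|\X),\qquad\eta^C=X-g^C(\X),\qquad\sigma^2=\E(\varepsilon^2|X,\X),$$
$$\pmb\Sigma_0=\E(\delta\eta^C\eta^{C\top}),\qquad\mathbf V_C=\E(\delta\sigma^2\eta^C\eta^{C\top}).$$
The letter $C$ stands for finite constants, and $d^0=1$.

\medskip
\noindent(A1) For some $\alpha>0$ and $\gamma\ge0$ with $s=\alpha+\gamma$, and for all $u,v\in\SF$:
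\begin{itemize}
\item[(i)] $|m(u)-m(v)|\le Cd(u,v)^\alpha$.
\item[(ii)] $|g^C(u)-g^C(v)|\le Cd(u,v)^\gamma$.
\end{itemize}
(A2) $\varphi_\X(h)/h^{2s}\to\infty$ in probability as $h\to0$. Equivalently, $\vartheta=1$.

\medskip
\noindent(A3) $\E^C|X|^2<\infty$, $\E^C\{(1+|\eta^C|^2)(1+\varepsilon^2)|\X\}\le C$, and $\pmb\Sigma_0$ is positive definite.

\medskip
The next two assumptions concern only $\widehat m$.

\medskip
\noindent(A4) $n^\nu\le k_1\le n^{1-\nu}$ for some $\nu>0$, and $h_n\to0$ satisfies
$$\inf_{\chi\in\SF}P(\X\in B(\chi,h_n),\,\delta=1)\ge2k_1/n\quad\text{for large }n.$$
(A5) For every $r\ge2$, $\E^C(|X|^r+|\varepsilon|^r\,|\,\X)\le C_r$.

\begin{remark}
Assumption (A2) holds for every law on $\mathbb R^D$ with $D<2s$, because $\liminf_{h\to0}\varphi_\chi(h)/h^D>0$ for $\mu$-almost all $\chi$. It is inherited by Lipschitz images, such as nonlinear families of curves with $D$ parameters. For another example, let $\X=\sum_j\pm\rho^je_j$, with independent fair signs and orthonormal $e_j$. Then $\varphi_\chi(h)\asymp h^{\log2/\log(1/\rho)}$, so for $\alpha=\gamma=1$ assumption (A2) means $\rho<2^{-1/4}$.
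\end{remark}

\subsubsection{Asymptotic results}

\begin{theorem}\label{th1}
\begin{itemize}
\item[(i)] Under (A1)--(A3),
$$\sqrt n(\hb-\bb)=\pmb\Sigma_0^{-1}n^{-1/2}\sum_{i=1}^n\delta_i\eta_i^C\varepsilon_i+o_P(1)\ \xrightarrow{d}\ N(\mathbf 0,\pmb\Sigma_0^{-1}\mathbf V_C\pmb\Sigma_0^{-1}).$$
The same is true of $\hb_{k,q}$ whenever $(k,q)$ depends only on the curves and $c(k,q)=o_P(1)$.
\item[(ii)] Under (A1)(i) and (A3)--(A5),
$$\sup_{\chi\in\SF}|\widehat m(\chi)-m(\chi)|=O\Big(h_n^\alpha+\sqrt{\log n/k_1}\Big)\quad a.s.$$
\end{itemize}
\end{theorem}

\subsection{Efficient estimator}

\subsubsection{Construction of the estimator}

Give $\mathbb R^p\times\SF$ the semi-metric $d_+=|x-x'|+d(\chi,\chi')$, and fix a dense sequence $(z_j)$. Let $f_1,f_2,\dots$ enumerate the functions
$$z\mapsto\min\Big\{1,\min_{j\le N}\big(t_j+d_+(z,z_j)\big)\Big\},\qquad N\ge1,\quad t_j\ge0\text{ rational}.$$
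They are 1-Lipschitz with values in $[0,1]$. Any other such function $f$ is a pointwise limit of them: take $0\le t_j-f(z_j)\le1/N$. Hence their span is dense in $L^2$ of every Borel probability measure.

Following the idea of \cite{cha87}, we use a growing number of these functions as instruments. With the blocks selected for $\hb$, put $L=\lceil\widehat c^{\,-1/10}\rceil$ and $\widehat{\mathbf e}=\bQ(\mathbf Y-\bX\hb)$. Let $\bF=\bQ(\mathbf f_1,\dots,\mathbf f_L)$, with rows $F_i^\top$. Define
$$\widehat{\pmb\Omega}=\frac1n\sum_{i=1}^nF_iF_i^\top\widehat e_i^{\,2}+\frac{\mathbf I}{L},\qquad
\widehat{\mathbf A}=\frac1n\bF\widehat{\pmb\Omega}^{-1}\bF^\top\bX,\qquad
\hb^E=(\widehat{\mathbf A}^\top\bX)^{-1}\widehat{\mathbf A}^\top\mathbf Y.$$

\subsubsection{Additional assumptions}

(A6) $1/C\le\sigma^2\le C$ and $\E^C\varepsilon^4<\infty$.

\medskip
\noindent(A7) $\gamma\le1$ and, for all 1-Lipschitz $f:\mathbb R^p\to[0,1]$ and all $u,v\in\SF$,
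$$|\E^C(f(X)|\X=u)-\E^C(f(X)|\X=v)|\le Cd(u,v)^\gamma.$$
For $\gamma=0$, (A7) always holds.

\subsubsection{Asymptotic results}

Let
$$g^E(\X)=\frac{\E^C(X/\sigma^2|\X)}{\E^C(1/\sigma^2|\X)},\qquad a=\frac{X-g^E(\X)}{\sigma^2},\qquad\pmb\Sigma_E=\E(\delta\sigma^2aa^\top).$$

\begin{theorem}\label{th2}
Under (A1)--(A3), (A6) and (A7),
$$\sqrt n(\hb^E-\bb)=\pmb\Sigma_E^{-1}n^{-1/2}\sum_{i=1}^n\delta_ia_i\varepsilon_i+o_P(1)\ \xrightarrow{d}\ N(\mathbf 0,\pmb\Sigma_E^{-1}).$$
Moreover, $n^{-1}\widehat{\mathbf A}^\top\bX\to\pmb\Sigma_E$ in probability.
\end{theorem}

The matrix $\pmb\Sigma_E^{-1}$ is the bound of \cite{cha92} for the complete cases. On the efficiency of complete case analysis under (\ref{MAR}), see \cite{ms17}.

\subsection{The smallest attainable variance}\label{sharp}

\subsubsection{Construction of the submodel}

Let $p=1$ and $0<\alpha,\gamma\le1$. Fix $\mu$ and $\pi$, which may be known, and consider
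$$X=g(\X)+\eta,\qquad Y=\beta X+m(\X)+\varepsilon,$$
where $\X,\delta,\eta,\varepsilon$ are independent and $\eta,\varepsilon$ are $N(0,1)$. The parameter set $\Theta$ consists of the triples $(\beta,m,g)$ with $|\beta|,|m|,|g|\le1$ and
$$|m(u)-m(v)|\le d(u,v)^\alpha,\qquad|g(u)-g(v)|\le d(u,v)^\gamma.$$
The classical efficiency bound in this submodel is $1/\pi$.

We call $V\in(0,\infty)$ \emph{attainable} if some estimators $T_n$ satisfy
$$\sup_\Theta\sup_{t\in\mathbb R}\big|P\big(\sqrt n(T_n-\beta)\le t\big)-\Phi(t/\sqrt V)\big|\to0,$$
where $\Phi$ is the standard normal distribution function. We call $V$ \emph{conditionally attainable} if this holds for $P(\,\cdot\,|\X_1,\dots,\X_n)$, uniformly on sets of curves $(\X_1,\dots,\X_n)$ whose probability tends to one. The second property implies the first.

\subsubsection{Additional assumptions}

Let $\bar\varphi(h)=\sup_{\chi\in\SF}\varphi_\chi(h)$.

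\medskip
\noindent(A8) As $h\to0$, at least one of the following holds:
\begin{itemize}
\item[(i)] (homogeneity) $\bar\varphi(h)/\varphi_\X(h)=O_P(1)$.
\item[(ii)] (doubling) $\varphi_\X(2h)/\varphi_\X(h)=O_P(1)$.
\end{itemize}

\begin{remark}
Condition (i) places no restriction on how fast $\bar\varphi$ decays. It covers every law allowed in \cite{an26}: there $\varphi_\chi(h)/\phi(h)$ converges uniformly to a positive function, which is bounded because $\varphi_\chi\le1$.

Condition (ii) holds for every $\mu$ if each ball of radius $2h$ can be covered by $C$ sets of diameter at most $h$, as with projection semi-metrics. Indeed, the expectation of the ratio equals $\int\int_{B(z,2h)}\varphi_\chi(h)^{-1}\mu(d\chi)\mu(dz)$, and each covering set contributes at most one to the inner integral.
\end{remark}

\subsubsection{Asymptotic results}

\begin{theorem}\label{th3}
Let $\mu$ be any law on $\SF$, and let $\vartheta$ be given by (\ref{theta}).
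\begin{itemize}
\item[(i)] If $\vartheta>0$, then $1/(\pi\vartheta)$ is conditionally attained by $\hb_{k,q}$, for suitable sequences $k,q$ depending on $\mu$ and $s$. If $\vartheta=1$, it is conditionally attained by $\hb$.
\item[(ii)] Every conditionally attainable $V$ satisfies $V\pi\vartheta\ge1$.
\item[(iii)] Under (A8), every attainable $V$ satisfies $V\pi\vartheta\ge1$.
\end{itemize}
\end{theorem}

Thus a uniform centered normal limit at rate $\sqrt n$ exists if and only if $\vartheta>0$, and the classical bound is reached if and only if (A2) holds. Both equivalences hold conditionally for every $\mu$, and unconditionally under (A8).

\subsection{Some comments on the results}\label{comm}

We first compare hypotheses. In \cite{an26}, the radius $r_n=\phi^{-1}(k/n)$ satisfies $r_n^\alpha\ll n^{-1/2}\ll\varphi_\chi(r_n)$. Taking $n=\lceil h^{-2\alpha}\rceil$ and using the monotonicity of $\varphi_\chi$ gives (\ref{old}). Their assumptions therefore imply (A1)--(A3), both with $\gamma=\alpha$ and with $\gamma=0$. The latter choice shows that Theorem \ref{th2} applies in their setting as soon as $\sigma^2$ is bounded above and below.

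For $\varphi_\chi(h)\asymp h^\tau$, the admissible range grows from $\tau<\alpha$ to $\tau<4\alpha$. For $\alpha\le1$, Theorem \ref{th3} excludes every $\tau\ge4\alpha$, the endpoint included. Since \cite{an26} also bound $\phi'$, condition (\ref{old}) can hold there only if $\alpha>1$. So even the Lipschitz case lies outside their results.

Theorem \ref{th1}(ii) requires neither undersmoothing nor (A2). If the infimum in (A4) at radius $h$ is at least $h^\tau/C$, it gives the rate $(\log n/n)^{\alpha/(2\alpha+\tau)}$. If that infimum is at least $\exp(-Ch^{-\tau})$, it gives $(\log n)^{-\alpha/\tau}$.

Next we compare variances. Consider an influence function $\delta b(X,\X)\varepsilon$ with $\E^C(b|\X)=0$ and $\E(\delta bX^\top)=\mathbf I$. Its covariance with $\delta a\varepsilon$ is $\mathbf I$, so its variance is at least $\pmb\Sigma_E^{-1}$. This covers the surrogate estimator of \cite{an26}, whose limit is that of Theorem \ref{th1}(i). It covers their other two estimators when $g^C(\X)=\E(X|\X)$.

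When this equality fails, we make no comparison with the two variances displayed there. Their proof bounds the term $A_{n1}$ as a sum of centered variables, although $(1-\delta)\{X-\E(X|\X)\}$ is then not centered given $\X$. None of their results is used in our proofs.

Finally, every $\vartheta\in[0,1]$ occurs. For $s=2$, mix the uniform laws on disjoint cubes of dimensions three and four, with weights $\vartheta$ and $1-\vartheta$. Theorem \ref{th3}(iii) can also be applied to a smaller semi-metric, since this shrinks $\Theta$ and the proof lets $T_n$ use the whole curves. For example, let $d$ come from a norm, and suppose four continuous linear functionals of $\X$ have a joint density. The semi-metric they induce satisfies (A8)(ii), and it has $\vartheta=0$ by Lebesgue's differentiation theorem. Hence no $V$ is attainable. This includes all infinite-dimensional Gaussian curves; see \cite{mas12} for a related negative result on the regression operator. These lower bounds concern uniformity over H\"older balls with exponents at most one. Models with differentiable operators are not addressed.

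\appendix
\section{Appendix: Proofs}\label{app}

Write $\|\mathbf v\|_n^2=n^{-1}\sum_iv_i^2$. Let $\G$ be the $\sigma$-field generated by all the $(\X_i,\delta_i)$. Given $\G$, the blocks are fixed, the observations are independent, and the complete cases have laws $P^C(\cdot|\X_i)$.

\subsection{Technical lemmas}

\begin{lemma}[\citealt{nag79}, Corollary 1.8]\label{FN}
Let $r\ge2$. There are constants $C_r,c_r>0$ such that, for independent centered variables $U_i$ and all $x>0$,
$$P\Big(\Big|\sum U_i\Big|\ge x\Big)\le C_rx^{-r}\sum\E|U_i|^r+2\exp\Big(-c_rx^2\Big/\sum\E U_i^2\Big).$$
\end{lemma}

\begin{lemma}\label{blocks}
Fix $k\ge2$ and $0<\epsilon<\vartheta/2$, and let $q=\lfloor(\vartheta-2\epsilon)n/k\rfloor$. Then $P(nH_{k,q}^{2s}\le\epsilon)\to1$. In particular, (A2) implies $\widehat c=o_P(1)$.
\end{lemma}

\begin{proof}
Put $h=(\epsilon/n)^{1/(2s)}$ and $T=\lfloor\epsilon n/k\rfloor$. Take $T$ balls of radius $h/2$ with centers drawn independently from $\mu$. Their union has expected mass $1-\E(1-\varphi_\X(h/2))^T$. Since $T(h/2)^{2s}$ has a limit $c>0$, the lower limit of this mass is at least $\vartheta(1-e^{-cA})$ for every $A$. So there are nonrandom centers for which the union has mass at least $\vartheta-o(1)$.

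By Chebyshev's inequality, with probability tending to one this union contains more than $(\vartheta-\epsilon)n$ sample curves. In that case, before each of the first $q$ steps, more than $\epsilon n\ge kT$ of them are unused. One ball then contains $k$ unused curves, so the distance met at that step is at most $h$.

If $\vartheta=1$, it follows that $\widehat c\le1/k+3\epsilon+o_P(1)$, where $k$ and $\epsilon$ are arbitrary.
\end{proof}

\begin{lemma}\label{proj}
Let the blocks depend only on the curves. For $f\in L^2(P^C)$, write $t=\E^C(f|\X)$ and $u=f-t$.
\begin{itemize}
\item[(i)] If $\E^C(u^2|\X)\le C$, then $\E(\|\bW\mathbf u\|_n^2|\G)\le CJ/n$.
\item[(ii)] If, in addition, (A1)(i) holds and $t$ is $\gamma$-H\"older with constant $C$, then
$$\E\{(\mathbf f^\top\bQ\mm)^2|\G\}\le C'(n^2R^{2s}+nR^{2\alpha}),$$
where $C'$ depends only on the constants $C$.
\item[(iii)] For any $f\in L^2(P^C)$, if $J/n+R=o_P(1)$, then $\|\bQ\mathbf f-\mathbf u\|_n=o_P(1)$.
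\end{itemize}
\end{lemma}

\begin{proof}
Given $\G$, the entries of $\mathbf u$ are independent and centered. Hence $\E(\mathbf u^\top\bW\mathbf u|\G)\le C\,\mathrm{tr}\,\bW$, which gives (i).

The matrix $\bQ$ subtracts block averages, so the entries of $\bQ\mm$ and $\bQ\mathbf t$ are bounded by $CR^\alpha$ and $CR^\gamma$. Now
$$\mathbf f^\top\bQ\mm=(\bQ\mathbf t)^\top\bQ\mm+\mathbf u^\top\bQ\mm.$$
The first term is at most $C^2nR^s$ in absolute value. The second has conditional second moment at most $C^3nR^{2\alpha}$. This proves (ii).

For (iii), note that $\bQ\mathbf f-\mathbf u=\bQ\mathbf t-\bW\mathbf u$. By the bounds above, this tends to zero when $t$ is Lipschitz and $u$ is bounded. In general, approximate $t$ in $L^2(P^C)$ by bounded Lipschitz functions, and $u$ by bounded conditionally centered variables. The approximation errors are controlled by the law of large numbers, since $\bQ$ and $\bW$ are contractions.
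\end{proof}

The next lemma uses mixtures of bumps, as in \cite{rob09}. We compare the mixtures by a reflection coupling, which preserves the exact leading constant. Below, $\mathrm{KL}$ is the Kullback--Leibler divergence, and $v_M$ is the variance of $N(0,1)$ conditioned on $[-M,M]$. Note that $v_M\le1$ and $v_M\to1$ as $M\to\infty$.

\begin{lemma}\label{KL}
In the submodel of Section \ref{sharp}, let $0<w\le1\le M$. Let $(S_l)$ be a finite, possibly empty, family of nonempty sets at mutual distances at least $w$. Put
$$\Psi_l=\big(1-2d(\cdot,S_l)/w\big)_+,\qquad N_l=\sum_i\Psi_l(\X_i)^2,\qquad b=\frac{w^\gamma}{4M},\qquad\theta=\frac{w^s}{16M^2}.$$
There are two priors on $\Theta$, depending only on $(S_l)$, $w$ and $M$, under which $\beta=\theta$ and $\beta=-\theta$ respectively. Given the curves, the corresponding mixture laws $P_+$ and $P_-$ of the data satisfy
$$\mathrm{KL}(P_+,P_-)\le2\pi\theta^2\Big[n+\sum_l\big\{(b^2-2v_M)N_l+N_l^2+b^2N_l^3\big\}\Big].$$
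\end{lemma}

\begin{proof}
Let $\zeta_l$ be independent $N(0,1)$ variables conditioned on $[-M,M]$, and put $\xi=\sum_l\zeta_l\Psi_l$. The sets $\{\Psi_l>0\}$ are disjoint. Hence $|\xi|\le M$ and
$$|\xi(u)-\xi(v)|\le4M\min\{1,d(u,v)/w\}.$$
It follows that $(\beta,m,g)=(\pm\theta,\mp(\theta/b)\xi,b\xi)$ lies in $\Theta$. These are the two priors.

The law of $(X_i,\delta_i)_{i\le n}$ is the same under $P_+$ and $P_-$. Put $U_l=\sum_i\Psi_l(\X_i)X_i$. Given the $(X_i,\delta_i)$, the $\zeta_l$ are independent, and $\zeta_l$ is $N(u_l,\tau_l^2)$ conditioned on $[-M,M]$, where
$$\tau_l^2=(1+b^2N_l)^{-1},\qquad u_l=b\tau_l^2U_l.$$

Let $F_u^{-1}$ be the quantile function of $N(u,\tau_l^2)$ conditioned on $[-M,M]$. It is nondecreasing in $u$, by the monotone likelihood ratio property. On the other hand, $F_u^{-1}-u$ is the quantile function of $N(0,\tau_l^2)$ conditioned on $[-M-u,M-u]$, so it is nonincreasing in $u$. Therefore $|F_u^{-1}-F_{-u}^{-1}|\le2|u|$.

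With independent uniform variables $\omega_l$, set $\zeta_l=F_{u_l}^{-1}(\omega_l)$ and $\zeta_l'=-F_{-u_l}^{-1}(\omega_l)$. Both have the conditional law just described. Their average $\bar\zeta_l$ satisfies $|\bar\zeta_l|\le b|U_l|$.

Generate the responses from $\zeta$ under $P_+$ and from $\zeta'$ under $P_-$. The two means of $Y_i$ then differ by $2\theta\{X_i-b^{-1}\sum_l\bar\zeta_l\Psi_l(\X_i)\}$. The $\delta_i$ are independent of these differences. The chain rule and the joint convexity of $\mathrm{KL}$ thus give
$$\mathrm{KL}(P_+,P_-)\le2\pi\theta^2\,\E\Big[\sum_iX_i^2-\frac2b\sum_l\bar\zeta_lU_l+\frac1{b^2}\sum_l\bar\zeta_l^2N_l\Big].$$
Both $(\zeta_l,U_l)$ and $(\zeta'_l,U_l)$ have the joint law induced by the prior, so $\E\bar\zeta_lU_l=bv_MN_l$. Also,
$$\E\sum_iX_i^2\le n+b^2\sum_lN_l,\qquad\E\bar\zeta_l^2\le b^2\E U_l^2\le b^2(N_l+b^2N_l^2).$$
Substituting these three relations completes the proof.
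\end{proof}

By (\ref{theta}), for every $\epsilon>0$ there are $A>0$ and $h_j\to0$ such that
\begin{equation}\label{bad}
P\big(\varphi_\X(h_j)\le Ah_j^{2s}\big)\ge1-\vartheta-\epsilon.
\end{equation}
The last lemma turns this into separated sets. Its second step uses the random partition of \cite{ckr05}.

\begin{lemma}\label{sep}
Assume (A8) and let $0<\epsilon<1/4$. There are $A'>0$ and $w_j\to0$ with the following property. For each $j$, some finite family of Borel sets $(S_l)$ at mutual distances at least $w_j$ satisfies
$$\mu\{d(\cdot,S_l)<w_j/2\}\le A'w_j^{2s}\ \text{ for all }l,\qquad\sum_l\mu(S_l)\ge1-\vartheta-4\epsilon.$$
\end{lemma}

\begin{proof}
If $1-\vartheta\le4\epsilon$, take the empty family. Otherwise let $h=h_j$ be as in (\ref{bad}), with $j$ large.

\emph{Step 1.} We find radii $0<r<r'\le h$ and a set $G$ with $\mu(G)\ge1-\vartheta-2\epsilon$ such that
\begin{equation}\label{good}
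0<\varphi_\chi(r')\le K\varphi_\chi(r),\qquad\varphi_z(r')\le A_1(r'-r)^{2s}
\end{equation}
for all $\chi\in G$ and $z\in B(\chi,r')$. The constants $K$ and $A_1$ will not depend on $j$.

Under (A8)(ii), take $r=h/4$ and $r'=h/2$. Let $G$ be the set on which both $\varphi_\chi(h)\le Ah^{2s}$ and the first part of (\ref{good}) hold. For large $K$ it has the required mass. The second part of (\ref{good}) follows from $B(z,r')\subset B(\chi,h)$.

Under (A8)(i), choose $K_0$ such that $P(\bar\varphi(t)\le K_0\varphi_\X(t))\ge1-\epsilon$ for all small $t$. At $t=h$ this event meets the event in (\ref{bad}), so $\bar\varphi(h)\le K_0Ah^{2s}$. For $i\ge0$ put
$$\rho_i=\sup\{t\in(0,h]:\bar\varphi(t)\le2^{-i}\bar\varphi(h)\},\qquad\sup\emptyset=0.$$
Then $\rho_0=h$. Also $\rho_i\downarrow0$, because separability gives $\bar\varphi(t)>0$ for $t>0$. The differences $\rho_i-\rho_{i+1}$ sum to $h$, so for some $i$
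$$\rho_i-\rho_{i+1}\ge(1-2^{-1/(2s)})\,2^{-i/(2s)}h.$$
Let $[r,r']$ be the middle third of $[\rho_{i+1},\rho_i]$. Then $\bar\varphi(r')\le2\bar\varphi(r)$ and
$$\bar\varphi(r')\le2^{-i}K_0Ah^{2s}\le A_1(r'-r)^{2s}.$$
Thus (\ref{good}) holds with $G=\{\chi:\bar\varphi(r)\le K_0\varphi_\chi(r)\}$ and $K=2K_0$.

\emph{Step 2.} Fix an integer $I$ with $K^{-1/I}\ge1-\epsilon$, and put $w=(r'-r)/I$. For $\chi\in G$, the $I$ ratios $\varphi_\chi(r+iw)/\varphi_\chi(r+iw+w)$, $0\le i<I$, have product at least $1/K$. Their average is therefore at least $1-\epsilon$. So some $\rho=r+iw$ satisfies
$$\int_G\frac{\varphi_\chi(\rho)}{\varphi_\chi(\rho+w)}\,\mu(d\chi)\ge1-\vartheta-3\epsilon.$$

Draw $Z_1,Z_2,\dots$ independently from $\mu$, and set
$$S_l=\big(G\cap B(Z_l,\rho)\big)\setminus\bigcup_{l'<l}B(Z_{l'},\rho+w).$$
These sets are at mutual distances at least $w$. If $S_l\ne\emptyset$, its $w/2$-neighborhood lies in $B(Z_l,r')$, whose mass is at most $A_1I^{2s}w^{2s}$ by (\ref{good}).

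A point $\chi\in G$ is covered exactly when the first $Z_l$ to fall in $B(\chi,\rho+w)$ falls in $B(\chi,\rho)$. This has probability $\varphi_\chi(\rho)/\varphi_\chi(\rho+w)$. By Fubini's theorem, some realization has $\sum_l\mu(S_l)\ge1-\vartheta-3\epsilon$. A large enough finite subfamily of its nonempty sets has all the required properties.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

\emph{Proof of Theorem \ref{th1}(i).} By Lemma \ref{blocks}, it suffices to consider blocks with $J/n+nR^{2s}=o_P(1)$. We start from
\begin{equation}\label{dec}
\sqrt n(\hb_{k,q}-\bb)=(n^{-1}\bX^\top\bQ\bX)^{-1}\,n^{-1/2}\bX^\top\bQ(\mm+\be).
\end{equation}
Apply Lemma \ref{proj} to the coordinates of $X$. Part (iii) gives $n^{-1}\bX^\top\bQ\bX\to\pmb\Sigma_0$ in probability, and part (ii) gives $\bX^\top\bQ\mm=o_P(\sqrt n)$.

Let $\mathbf x=\mathbf g+\pmb\eta$ be a column of $\bX$, split according to $X=g^C(\X)+\eta^C$. Then
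$$\mathbf x^\top\bQ\be=\pmb\eta^\top\be+(\bQ\mathbf g)^\top\be-\pmb\eta^\top\bW\be.$$
Given $\G$, the second term has second moment at most $Cn\|\bQ\mathbf g\|_n^2$. This is $o_P(n)$ by Lemma \ref{proj}(iii).

In a complete case, $\eta_i$, $\varepsilon_i$ and $\eta_i\varepsilon_i$ are all centered given $\G$. Hence the summands $W_{ij}\eta_i\varepsilon_j$ of the third term are conditionally orthogonal, and (A3) gives
$$\E\{(\pmb\eta^\top\bW\be)^2|\G\}\le C\sum_{i,j}W_{ij}^2\le CJ=o_P(n).$$
The expansion follows, and the central limit theorem gives the limit law. $\Box$

\medskip
\noindent\emph{Proof of Theorem \ref{th1}(ii).} Take a maximal set of points of $\SF$ at mutual distances greater than $2h_n$. The balls of radius $h_n$ around them are disjoint, so by (A4) there are at most $n/(2k_1)$ points. The balls of radius $2h_n$ around them cover $\SF$.

We first bound $\hb_0-\bb$. Its blocks have $J=o(n)$. At each step at least $n/k$ curves are unused, and $k^2\le2k_1$ for large $n$. So one covering ball contains $k$ unused curves, which gives $R\le8h_n$.

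Keep the notation of part (i). Given $\G$, each of $\mathbf x^\top\bQ\be$ and $\pmb\eta^\top\bW\pmb\eta$ is a sum of at most $n$ independent block contributions. By (A5), these have $r$th absolute moments at most $C_rk^r$. Apply Lemma \ref{FN} conditionally, with $r=6$ and $x=n^{(1+\nu)/2}$. By the Borel--Cantelli lemma, both sums are within $O(n^{(1+\nu)/2})$ of their conditional means a.s. The first mean is zero and the second is at most $CJ$. Therefore
$$n^{-1}\bX^\top\bQ\be=O(k_1^{-1/2}),\qquad\|\bW\pmb\eta\|_n\to0\quad a.s.$$

For any Lipschitz $t$ we have $\|\bQ\mathbf g\|_n\le O(R)+\|\mathbf g-\mathbf t\|_n$. Approximation and the strong law give $\|\bQ\mathbf g\|_n\to0$ a.s., and hence $n^{-1}\bX^\top\bQ\bX\to\pmb\Sigma_0$ a.s. Also $|n^{-1}\mathbf x^\top\bQ\mm|\le CR^\alpha\|\mathbf x\|_n$. Thus (\ref{dec}) yields
\begin{equation}\label{pilot}
|\hb_0-\bb|=O(h_n^\alpha+k_1^{-1/2})\quad a.s.
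\end{equation}

By Chernoff's bound, each of the balls of radius $h_n$ contains fewer than $k_1$ complete cases with probability at most $e^{-k_1/4}$. So almost surely, for large $n$, every point of $\SF$ has $k_1$ complete cases within distance $3h_n$. Then $d(\X_j,\chi)\le6h_n$ for all $\chi$ and all $j\in\mathcal N_{i(\chi)}$, which gives
$$\sup_\chi|\widehat m(\chi)-m(\chi)|\le Ch_n^\alpha+\max_i\Big|\frac1{k_1}\sum_{j\in\mathcal N_i}\varepsilon_j\Big|+|\hb_0-\bb|\max_i\Big|\frac1{k_1}\sum_{j\in\mathcal N_i}X_j\Big|.$$

There are at most $n$ sets $\mathcal N_i$, and they are $\G$-measurable. Apply Lemma \ref{FN} with $x=A\sqrt{k_1\log n}$, taking $A$ and $r$ so large that its bound is $O(n^{-3})$. The first maximum is then $O(\sqrt{\log n/k_1})$ a.s. The same argument applies to $\eta^C$, and $g^C$ is bounded by (A5). So the second maximum is $O(1)$ a.s., and (\ref{pilot}) completes the proof. $\Box$

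\subsection{Proof of Theorem \ref{th2}}

By Lemma \ref{blocks}, $L\to\infty$ and $L^4\widehat c^{\,1/2}\to0$ in probability. We may work on the event $\{\widehat c\le1\}$. There $R\le2n^{-1/(2s)}$, while $\widehat c\ge J/n\ge1/\log n$. Hence $R^{2\alpha}+1/n\le C\widehat c$.

Let $\G'$ be generated by $\G$ and all the $X_i$. Define $\pmb\Omega$ and $\mathbf A$ like $\widehat{\pmb\Omega}$ and $\widehat{\mathbf A}$, with $\sigma_i^2$ in place of $\widehat e_i^{\,2}$. Then $L$ and $\widehat c$ are $\G$-measurable, $\bF$ and $\mathbf A$ are $\G'$-measurable, and $|F_i|^2\le L$.

\emph{Step 1: replacing $\widehat{\mathbf A}$ by $\mathbf A$.} We have
$$\widehat{\mathbf e}-\be=\bQ\mm-\bW\be-\bQ\bX(\hb-\bb).$$
Lemma \ref{proj}(i) and Theorem \ref{th1}(i) give $\|\widehat{\mathbf e}-\be\|_n=O_P(\widehat c^{\,1/2})$. By the Cauchy--Schwarz inequality, $n^{-1}\sum_i|\widehat e_i^{\,2}-\delta_i\varepsilon_i^2|$ has the same order. Computing second moments given $\G'$ and using (A6), we also get
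$$\Big\|n^{-1}\sum_iF_iF_i^\top(\varepsilon_i^2-\sigma_i^2)\Big\|=O_P(L/\sqrt n).$$
Hence $\|\widehat{\pmb\Omega}-\pmb\Omega\|=O_P(L\widehat c^{\,1/2})$. Both inverses have norm at most $L$, so
$$\|\widehat{\pmb\Omega}^{-1}-\pmb\Omega^{-1}\|=O_P(L^3\widehat c^{\,1/2}).$$

Next, $\|n^{-1}\bF^\top\bX\|=O_P(L^{1/2})$, and conditioning on $\G'$ gives $|n^{-1/2}\bF^\top\be|=O_P(L^{1/2})$. By (A7) and the inequality $\min(1,d)\le d^\gamma$, the functions $\E^C(f_l|\X)$ are $\gamma$-H\"older with a common constant. Lemma \ref{proj}(ii) then gives $|n^{-1/2}\bF^\top\mm|=O_P(L^{1/2}\widehat c^{\,1/2})$. Multiplying these bounds, we obtain
\begin{equation}\label{repl}
\frac{\widehat{\mathbf A}^\top(\mm+\be)}{\sqrt n}=\frac{\mathbf A^\top\be}{\sqrt n}+o_P(1),\qquad
\frac{\widehat{\mathbf A}^\top\bX}{n}=\frac{\mathbf A^\top\bX}{n}+o_P(1),
\end{equation}
both remainders being $O_P(L^4\widehat c^{\,1/2})$.

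\emph{Step 2: convergence to the efficient instrument.} Fix a coordinate $j$. Let $\mathbf a$, $\mathbf g$ and $\mathbf x$ be the vectors built from the $j$th coordinates of $a$, $g^E$ and $X$. Put
$$t_i=\mathbf a_i+(\bQ\mathbf g)_i/\sigma_i^2.$$
Since $\E^C(a|\X)=0$, Lemma \ref{proj}(iii) gives $\|\bQ\mathbf a-\mathbf a\|_n=o_P(1)$. Applied to $g^E$, it gives $\|\mathbf t-\mathbf a\|_n=o_P(1)$.

Because $\bF^\top\bQ=\bF^\top$, we have $\sum_iF_i\sigma_i^2t_i=\bF^\top\mathbf x$. So the $j$th column of $\mathbf A$ is $\bF\lambda$, where $\lambda$ minimizes
$$\frac1n\sum_i\sigma_i^2(F_i^\top\lambda-t_i)^2+\frac{|\lambda|^2}{L}.$$

Given $\epsilon>0$, choose a fixed finite combination $f=\sum_l\lambda_l^0f_l$ within $\epsilon$ of the $j$th coordinate of $a$ in $L^2(P^C)$. Then
$$\|\bQ\mathbf f-\mathbf t\|_n\le\|\mathbf f-\mathbf a\|_n+\|\bQ\mathbf a-\mathbf t\|_n\le\epsilon+o_P(1).$$
As $L\to\infty$, the vector $\lambda^0$, padded with zeros, is an admissible competitor with probability tending to one, and its penalty tends to zero. By (A6), $\|\bF\lambda-\mathbf t\|_n\le C\epsilon+o_P(1)$. Since $\epsilon$ is arbitrary, $\|\bF\lambda-\mathbf a\|_n=o_P(1)$.

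\emph{Step 3: conclusion.} Step 2 and conditioning on $\G'$ show that
$$n^{-1/2}\mathbf A^\top\be=n^{-1/2}\sum_i\delta_ia_i\varepsilon_i+o_P(1).$$
Step 2 and the Cauchy--Schwarz inequality show that $n^{-1}\mathbf A^\top\bX\to\E(\delta aX^\top)=\pmb\Sigma_E$ in probability. This matrix is invertible, because $\pmb\Sigma_E\ge\pmb\Sigma_0/C$. The theorem now follows from (\ref{repl}) and the central limit theorem. $\Box$

\subsection{Proof of Theorem \ref{th3}}

\emph{Proof of Theorem \ref{th3}(i).} Apply Lemma \ref{blocks} with $k\to\infty$ and $\epsilon\to0$ sufficiently slowly. This gives nonrandom sequences with $k\to\infty$, $kq/n\to\vartheta$ and $nR^{2s}=o_P(1)$. Choose $\epsilon_n\to0$ with $P(nR^{2s}\le\epsilon_n)\to1$, and condition on curves in this event.

The trace of $\bQ$ differs by at most $q=o(n)$ from the number of complete cases in the $q$ blocks of size $k$. Hence $\mathrm{tr}\,\bQ=\pi\vartheta n+o_P(n)$. Given the $\delta_i$, the variable $|\bQ\pmb\eta|^2$ is chi-squared with $\mathrm{tr}\,\bQ$ degrees of freedom. Since $\|\bQ\mathbf g\|_n\le R^\gamma$, we get
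$$n^{-1}\bX^\top\bQ\bX=\pi\vartheta+o_P(1).$$
Lemma \ref{proj}(ii) gives $\bX^\top\bQ\mm=o_P(\sqrt n)$. Finally, $\bX^\top\bQ\be/|\bQ\bX|$ is exactly $N(0,1)$ given $\bQ\ne0$.

All these bounds are uniform over $\Theta$ and over the curves considered, so (\ref{dec}) proves the first claim. If $\vartheta=1$, the same argument applies to $\hb$, because $\widehat c=o_P(1)$ and $|\mathrm{tr}\,\bQ-\sum_i\delta_i|\le J$. $\Box$

\medskip
\noindent\emph{Proof of Theorem \ref{th3}(ii).} Suppose that $T_n$ conditionally attains $V$. Fix $0<\epsilon<1/4$, and choose $M\ge1$ with $v_M\ge1-\epsilon$. Take $A$ and $h_j$ from (\ref{bad}), and put
$$w=h_j,\qquad n=\lfloor\epsilon/(Aw^{2s})\rfloor.$$

Call a sample curve \emph{isolated} if no other sample curve lies within distance $w$ of it. The fraction of isolated curves has mean
$$\E(1-\varphi_\X(w))^{n-1}\ge1-\vartheta-2\epsilon.$$
This fraction lies in $[0,1]$, so it is at least $1-\vartheta-3\epsilon$ with probability at least $\epsilon$. For large $j$ we can therefore fix curves that have this property and belong to the set on which $T_n$ is uniformly close to normal.

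Apply Lemma \ref{KL} to the singletons formed by the isolated curves. Then every $N_l$ equals one. For large $j$ we also have $6b^2\le\epsilon$, so each summand in that lemma is at most $-(1-4\epsilon)$. Consequently
\begin{equation}\label{final}
\mathrm{KL}(P_+,P_-)\le2\pi n\theta^2(\vartheta+8\epsilon).
\end{equation}

By the choice of $n$, the number $\sqrt n\,\theta$ tends to some $t\in(0,\infty)$. Uniformity over $\Theta$ implies that $\sqrt n\,T_n$ converges in law to $N(\pm t,V)$ under $P_\pm$. The divergence does not increase under measurable maps, and it is jointly lower semicontinuous under weak convergence. Thus (\ref{final}) gives
$$2t^2/V=\mathrm{KL}\big(N(t,V),N(-t,V)\big)\le2\pi t^2(\vartheta+8\epsilon).$$
Dividing by $2t^2$ and letting $\epsilon\to0$ proves the claim. $\Box$

\medskip
\noindent\emph{Proof of Theorem \ref{th3}(iii).} Keep $\epsilon$ and $M$ as above. Take the nonrandom sets of Lemma \ref{sep}, and put $w=w_j$ and $n=\lfloor\epsilon/(A'w^{2s})\rfloor$. Each $N_l$ is now a sum of independent $[0,1]$-valued variables, and $\E N_l\le\epsilon$. Hence
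$$\E N_l^2\le(1+\epsilon)\E N_l,\qquad\E N_l^3\le5\,\E N_l.$$
Since $\Psi_l=1$ on $S_l$, we also have $\sum_l\E N_l\ge n(1-\vartheta-4\epsilon)$.

The priors do not depend on the sample, and the curves have the same law under both. So the divergence between the unconditional mixtures is the expectation of the conditional divergence in Lemma \ref{KL}. Once $6b^2\le\epsilon$, the $l$th summand there has mean at most $-(1-4\epsilon)\E N_l$. Therefore (\ref{final}) holds for the unconditional mixtures. Again $\sqrt n\,\theta$ has a finite positive limit, and the last paragraph of the proof of (ii) gives $V\pi\vartheta\ge1$. $\Box$

\end{document}
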